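# The Inconsistency of Marginal Likelihood Shrinkage in Bayesian VARs with Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of shrinkage by marginal likelihood in a Bayesian VAR with the conjugate Minnesota prior is analyzed when the number of series $n$ and the sample size $T$ satisfy $n/T\to c>0$. Three results are proved. First, if the inverse-Wishart scale is fixed and $c^2+pc>1$, where $p$ is the number of lags, then asymptotically no shrinkage is selected. This holds under weak conditions on the data. Second, under a strong factor model in which well-tuned ridge regression converges as fast as principal component regression, the forecasts are inconsistent for every $c$. Their limiting risk is found in closed form and equals that of least squares exactly when $c\ge(\sqrt5-1)/2$. Estimating the scale produces too much shrinkage instead, and the forecasts remain inconsistent. Third, in the same model, generalized cross-validation attains the principal component rate.

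*Keywords:* Bayesian VAR; Marginal likelihood; Factor models; Ridge regression; Forecasting

## 1. Introduction

This paper determines how much shrinkage a large Bayesian vector autoregression (VAR) selects from the data, and whether its forecasts are then as accurate as those of principal component (PC) regression.

Under a strong factor model, PC forecasts approach the optimal forecast at the rate $n^{-1/2}+T^{-1/2}$ (Stock and Watson, 2002; Bai and Ng, 2006). De Mol et al. (2008) proved that ridge regression is also consistent, and De Mol et al. (2024) obtained the PC rate with the penalty $\lambda=n/\sqrt T$. Since the posterior mean under a Minnesota prior is a ridge estimator, these results are the usual asymptotic justification for the large Bayesian VAR of Bańbura et al. (2010). They concern a penalty prescribed in advance. De Mol et al. (2024) note that ridge lacks a counterpart of the criteria of Bai and Ng (2002) for the number of factors.

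In Bayesian practice the penalty is commonly chosen by marginal likelihood, either by maximization or through a hyperprior (Del Negro and Schorfheide, 2004; Carriero et al., 2015; Giannone et al., 2015). The justification therefore applies only if the marginal likelihood finds a suitable penalty.

To our knowledge, this has not been examined when $n$ is comparable to $T$. Boot and Keijsers (2025) refine the comparison of ridge and PC for prescribed penalties. Carrasco and Rossi (2016) and He (2024) justify forms of cross-validation for a single equation. Ghosh et al. (2019) prove posterior consistency for VARs whose dimension is small relative to $T$. González-Casasús and Schorfheide (2026) find that risk-based criteria improve on the marginal likelihood in misspecified VARs of fixed dimension.

We show that the marginal likelihood does not find a suitable penalty. When the scale of the inverse-Wishart prior is fixed and $c^2+pc>1$, the selected model has asymptotically as many effective parameters as least squares (Theorem 1). This requires neither stationarity, Gaussianity nor a factor structure. It covers every case in which the number of coefficients per equation is at least $T$.

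We then take the exact factor model with strong factors and one lag. There ridge is consistent precisely when $\lambda$ lies inside the spectral gap, $1\ll\lambda\ll n$. The selection rules behave as follows.

| Rule | Penalty | Excess mean squared error |
|---|---|---|
| Marginal likelihood, fixed scale (Theorem 2) | tends to a finite limit | does not vanish |
| Marginal likelihood, estimated scale (Theorem 3) | at least of order $n$ | does not vanish |
| Marginal likelihood, spherical errors (Theorem 4) | order $T^{1/3}$ | order $T^{-2/3}$ |
| Generalized cross-validation (Theorem 4) | order $n/\sqrt T$ | $O_p(T^{-1})$, as for PC |

The two failures have different causes. An inverse-Wishart prior with $n+2$ degrees of freedom and a scale of order one expects most eigenvalues of the error covariance to be of order $1/n$, so it rewards overfitting. Estimating the scale removes this effect. The Kronecker form of the prior then charges all $n$ equations for using the factors, although only a few linear combinations of the equations benefit, and the factors are shrunk too much.

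### Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $|P|$ for the determinant of $P$. Singular values are $\sigma_1(P)\ge\sigma_2(P)\ge\cdots$, and non-integer indices are rounded down. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences.

A positive variable is *bounded away from zero* if its reciprocal is $O_p(1)$. It is $\Theta_p(x)$ if its ratio to $x$ is both $O_p(1)$ and bounded away from zero. "With high probability" means with probability tending to one.

## 2. General Setting

An $n$-dimensional series $X_t$ is observed for $t=1-p,\dots,T$. The forecaster fits
$$X_t'=(X_{t-1}',\dots,X_{t-p}')B+v_t',\qquad v_t\sim N(0,\Sigma),\qquad t=1,\dots,T,$$
which need not be the true model. Let $Y$ be the $T\times n$ matrix of responses and $Z$ the $T\times np$ matrix of regressors. The conjugate Minnesota prior (Kadiyala and Karlsson, 1997; Giannone et al., 2015) is
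$$\Sigma\sim IW(\Psi,n+2),\qquad \operatorname{vec}B\mid\Sigma\sim N(\operatorname{vec}B_0,\Sigma\otimes\Omega),$$
$$\Psi=\operatorname{diag}(\psi_1,\dots,\psi_n),\qquad \Omega=\phi\,\operatorname{diag}(1,2^{-2},\dots,p^{-2})\otimes\Psi^{-1}.$$
Here $\sqrt\phi$ is the overall tightness. The matrix $B_0$ is zero except for the coefficients on own first lags, which are constants in $[0,1]$.

Put $\tilde Y=Y-ZB_0$ and $K=I+Z\Omega Z'$. The posterior mean is
$$\hat B=B_0+\Omega Z'K^{-1}\tilde Y. \tag{1}$$
For $p=1$, $B_0=0$ and $\Psi=\psi I$, this is the ridge estimator $(Z'Z/T+\lambda I)^{-1}Z'Y/T$ with $\lambda=\psi/(\phi T)$.

The marginal likelihood is proportional to $|K|^{-n/2}|\Psi|^{(n+2)/2}|\Psi+\tilde Y'K^{-1}\tilde Y|^{-(T+n+2)/2}$ (Giannone et al., 2015). Up to a constant, minus twice its logarithm is
$$L=(T+n+2)\log|K+\tilde Y\Psi^{-1}\tilde Y'|-(T+2)\log|K|+T\log|\Psi|. \tag{2}$$

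We consider two treatments of $\Psi$, with an arbitrary constant $\bar C\ge1$.

- **Fixed scale.** Only $\phi$ is selected. The $\psi_j$ lie in $[1/\bar C,\bar C]$ and may depend on the data, as residual variances do.
- **Estimated scale.** Both $\phi$ and $\psi_1,\dots,\psi_n$ are selected, subject only to $\max_j\psi_j\le\bar C\min_j\psi_j$. The case $\bar C=1$ is called a *common scale*.

A *selected value* is any admissible random choice $(\hat\phi,\hat\Psi)$ such that
$$L(\hat\phi,\hat\Psi)\le\inf_{\mathcal H}L+o_p(T). \tag{3}$$
The set $\mathcal H$ consists of the admissible values with $T^{-3}\le\phi\le1$ and, if the scale is estimated, $1\le\psi_j\le T^2$. The choice itself need not lie in $\mathcal H$, so every global maximizer of the marginal likelihood qualifies.

With a fixed or common scale, a draw from the hierarchical posterior also qualifies. It suffices that the hyperprior be proper and that the density of the log-hyperparameters be at least $T^{-C}$ on $\mathcal H$. Indeed, $L$ is $O(T^2)$-Lipschitz in these one or two variables, so $\{L\le\inf_{\mathcal H}L+1\}$ has prior mass at least $T^{-C}$. The posterior mass of $\{L>\inf_{\mathcal H}L+x\}$ is then at most $T^Ce^{-(x-1)/2}$.

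**Assumption 1.** The lag length $p$ is fixed and $c_T=n/T\to c\in(0,\infty)$.

**Assumption 2.** The series is adapted to a filtration $(\mathcal F_t)$, and

(i) the $(T+p)\times n$ data matrix $\mathcal X$ satisfies $\log|I+\mathcal X\mathcal X'/T|=O_p(T)$;

(ii) for $t\ge1$ and every $\mathcal F_{t-1}$-measurable unit vector $v$, the law of $v'X_t$ given $\mathcal F_{t-1}$ has a density bounded by $C$.

Part (i) holds if $\mathbb E\|X_t\|^2\le Cn$. It also holds if only the initial value and the first differences obey this bound, because the differencing matrix has determinant one and norm at most two. Unit roots are thus allowed. Part (ii) says that no linear combination of the series is almost perfectly predictable.

## 3. Spectral results for the lagged data matrices

The matrices $Y$ and $Z$ contain the same observations, so they cannot be treated as independent. We first show that they nevertheless have nearly full numerical rank, separately and jointly. Write $m_k=\min(kn,T)$.

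**Lemma 1.** *Under Assumptions 1 and 2, the following hold for every small $\epsilon>0$.*

*(a) Let $P$ be $\tilde Y$, $Z$ or $[\tilde Y,Z]$, with $k=1$, $p$ or $p+1$ respectively. Then $\log|I+PP'/T|=O_p(T)$, and $m_k-o_p(T)$ squared singular values of $P$ are at least $T^{1-\epsilon}$.*

*(b) $\sigma^2_{\epsilon T}(Z)/T=O_p(1)$, and $\sigma^2_{m_1-\epsilon T}(\tilde Y)/T$ is bounded away from zero.*

**Proof.** The map $Q\mapsto\log|I+Q|$ is increasing and subadditive on positive semidefinite matrices. Assumption 2(i) therefore gives the determinant bound. Hence, uniformly in $x>0$,
$$\#\{j:\sigma_j^2(P)>xT\}\le O_p(T)/\log(1+x), \tag{4}$$
which proves the first claim in (b).

If $\mu$ and a nonzero $Q\succeq0$ are $\mathcal F_{t-1}$-measurable, then
$$\log\,(X_t-\mu)'Q(X_t-\mu)\ge\log\operatorname{tr}Q-\zeta_t,\qquad\zeta_t\ge0,\quad\mathbb E\zeta_t\le C. \tag{5}$$
To see this, diagonalize $Q$ and apply Jensen's inequality with weights proportional to its eigenvalues. By Assumption 2(ii), the negative part of $\log(v'(X_t-\mu))^2$ has bounded conditional mean for each eigenvector $v$.

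The Gram determinant of the first $m_1$ rows of $\tilde Y$ is the product of the squared distances from each row to the span of its predecessors. Applying (5) to the corresponding projections gives
$$\sum_{j\le m_1}\log\sigma_j^2(\tilde Y)\ge\sum_{t\le m_1}\log(n-t+1)-O_p(T)\ge m_1\log T-O_p(T).$$
The positive parts of $\log(\sigma_j^2(\tilde Y)/T)$ sum to $O_p(T)$, so the negative parts do too. This proves (b), and (a) for $\tilde Y$.

For $k\le p+1$, let $Z_{k,t}$ have rows $(X_s',\dots,X_{s-k+1}')$, $s=1,\dots,t$. Let $N_{k,t}$ count its squared singular values that are at least $T^{1-\epsilon}$. We show by induction on $k$ that, for every $\epsilon$,
$$\max_{t\le T}\,[\min(t,kn)-N_{k,t}]=o_p(T). \tag{6}$$

The case $k=0$ is trivial. Write $Z_{k,t}=[Z_{1,t},Z_-]$, where $Z_-$ is $Z_{k-1,t-1}$ with one additional row. The leading $n\times n$ block $Q_t$ of $(I+Z_{k,t}'Z_{k,t})^{-1}$ satisfies
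$$Q_t^{-1}=I+Z_{1,t}'(I+Z_-Z_-')^{-1}Z_{1,t}.$$
With high probability, the following statements hold for all $t\le\min(T,kn-3\epsilon T)$. By the induction hypothesis, $(I+Z_-Z_-')^{-1}\preceq\Pi+T^{\epsilon-1}I$ for a projection $\Pi$ of rank at most $(t-(k-1)n)_++\epsilon T\le n-2\epsilon T$. By (4), $\|Z_{1,t}v\|^2\le T^{1+\epsilon}\|v\|^2$ on a subspace of codimension at most $\epsilon T$. Its intersection with the kernel of $\Pi Z_{1,t}$ has dimension at least $\epsilon T$, and there $v'Q_t^{-1}v\le(1+T^{2\epsilon})\|v\|^2$. Thus $\operatorname{tr}Q_t\ge T^{1-3\epsilon}$.

Put $D_t=\log|I+Z_{k,t}'Z_{k,t}|$. The rank-one determinant formula and completion of the square give
$$D_{t+1}-D_t\ge\log\,(X_{t+1}-\mu_t)'Q_t(X_{t+1}-\mu_t)$$
for an $\mathcal F_t$-measurable $\mu_t$. Summing with (5), and using that $\epsilon$ is arbitrary, we get $D_t\ge m\log T-o_p(T\log T)$ uniformly in $t$, where $m=\min(t,kn)$. On the other hand, the determinant bound gives
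$$D_t\le[m-\epsilon(m-N_{k,t})]\log T+O_p(T).$$
These two inequalities prove (6).

Finally, $Z$ is $Z_{p,T-1}$ with one additional row, and $[\tilde Y,Z]$ is $Z_{p+1,T}$ times a bounded matrix with bounded inverse. □

The factor model requires finer estimates for Gaussian noise. Let $\Xi$ be $(T+1)\times n$ with independent $N(0,1/T)$ entries. Let $E_0=S_0\Xi$ and $E_1=S_1\Xi$ consist of its first and last $T$ rows. We use four standard facts.

- **(G1)** With probability at least $1-2e^{-Tx^2/2}$, the nonzero singular values of $E_0$ lie in $[\,|1-\sqrt{c_T}|-x,\ 1+\sqrt{c_T}+x\,]$ (Davidson and Szarek, 2001).
- **(G2)** The eigenvalue distribution of $E_0E_0'$ converges to the Marchenko–Pastur law with mean and variance $c$ (Pastur and Shcherbina, 2011). Under this law, $\mu/(\mu+\lambda)$ has mean $\alpha(\lambda)$, the root in $(0,\min(c,1))$ of $\lambda\alpha=(c-\alpha)(1-\alpha)$.
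- **(G3)** $\operatorname{Var}\chi(\Xi)\le T^{-1}\mathbb E\|\nabla\chi\|_F^2$. Conditionally on $\Xi$ lying in a convex set, a $1$-Lipschitz function on that set is sub-Gaussian about its mean with scale $T^{-1/2}$ (Ledoux, 2001).
- **(G4)** Suppose a process on a subset of a ball of radius $\varrho$ in $\mathbb R^d$ has sub-Gaussian increments with scale $\|\theta-\theta'\|$. Then its oscillation is at most $C\varrho(\sqrt d+x)$ with probability at least $1-2e^{-x^2}$ (Vershynin, 2018, Section 8.1).

For $\theta=(u,w)\in[0,\infty)^{2n}$, put $W_0=\operatorname{diag}(u)$, $W_1=\operatorname{diag}(w)$ and
$$G=(I+E_0W_0E_0'+E_1W_1E_1')^{-1},\qquad\Phi(\theta)=-\log|G|,$$
$$f(\theta)=\min_{g>0}\Big\{g-1-\log g+\frac1T\sum_{k=1}^{2n}\log(1+\theta_kg)\Big\}. \tag{7}$$
The minimizer $g$ is the unique solution of
$$g+a+b=1,\qquad a=\frac1T\sum_j\frac{u_jg}{1+u_jg},\qquad b=\frac1T\sum_j\frac{w_jg}{1+w_jg}. \tag{8}$$
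When $u$ and $w$ are constant vectors, we identify them with scalars.

The next proof uses the integration-by-parts method of Pastur and Shcherbina (2011). Loubaton (2016) applied that method to complex Gaussian matrices of lagged observations.

**Lemma 2.** *Fix $C$.*

*(a) For any deterministic $\theta^0\in[0,C]^{2n}$, uniformly in $\theta\in[0,C]^{2n}$,*
$$\Phi(\theta)-Tf(\theta)=O_p(1+\|\theta-\theta^0\|).$$

*(b) For scalar $(u,w)\in[0,C]^2$, the function $\Phi-Tf$ and its two partial derivatives are uniformly $O_p(1)$.*

**Proof.** Consider $\Phi$, or the trace of a fixed number of factors among $\Xi$, $\Xi'$, $G$ and bounded deterministic matrices. Its gradient in $\Xi$ has spectral norm bounded by a polynomial in $\|\Xi\|$. By (G1) and (G3), its variance is $O(1)$.

For a bounded deterministic diagonal matrix $D$, let $\pi_{ji}(D)=\operatorname{tr}(DE_j'GE_i)$. Gaussian integration by parts gives
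$$\mathbb E\pi_{ii}(D)=\frac{\operatorname{tr}D}{T}\,\mathbb E\operatorname{tr}G-\frac1T\sum_{j=0}^1\mathbb E\Big[\operatorname{tr}(S_i'GS_j)\,\pi_{ji}(DW_j)+\operatorname{tr}(DW_jE_j'GS_iS_j'GE_i)\Big].$$
The last trace has expectation $O(T)$. The expectation of the product factorizes up to $O(1)$, by the variance bound. Changing the sign of every second row of $\Xi$ preserves its law and changes the sign of $\pi_{ji}$ for $j\ne i$, so these terms have mean zero. With $\bar g=\mathbb E\operatorname{tr}G/T$, we obtain $\mathbb E\pi_{ii}(D+\bar gDW_i)=\bar g\operatorname{tr}D+O(1)$. Equivalently,
$$\mathbb E\pi_{ii}(D)=\bar g\operatorname{tr}[D(I+\bar gW_i)^{-1}]+O(1). \tag{9}$$

Since $\operatorname{tr}G+\sum_i\pi_{ii}(W_i)=T$, the number $\bar g$ solves (8) up to $O(1/T)$. The left side of (8) has slope at least one in $g$, so $\bar g=g+O(1/T)$. The $\pi_{ii}(D)$ are directional derivatives of $\Phi$. By (9) and the envelope theorem, their means equal the corresponding derivatives of $Tf$ up to $O(1)$. Integrating along the segment from $0$ to $\theta$ gives $\mathbb E\Phi=Tf+O(1)$, uniformly.

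For (b), apply the inequality $\sup|\chi|\le C\iint(|\chi|+|\chi_u|+|\chi_w|+|\chi_{uw}|)$ to the centered versions of $\Phi$, $\Phi_u$ and $\Phi_w$. All the integrands have bounded variance.

For (a), condition on the convex event $\|\Xi\|\le2+\sqrt c$. Its complement has exponentially small probability, so the means change by $o(1)$. We have $\nabla\Phi=2\sum_iS_i'GE_iW_i$, so on this event $\Phi(\theta)-\Phi(\theta')$ is $C\|\theta-\theta'\|$-Lipschitz in $\Xi$. By (G3) and (G4) with $x=\sqrt T$, the centered process oscillates by at most $C\varrho$ on $\|\theta-\theta^0\|\le\varrho$, except with probability $2e^{-T}$. A union bound over the $O(\log T)$ dyadic radii $\varrho\ge1$ completes the proof. □

For scalar $u$, write $G_u=(I+uE_0E_0')^{-1}$ and $g_k=\operatorname{tr}G_u^k/T$.

**Lemma 3.** *Let $h$ be independent of $\Xi$, with a fixed number of columns and $\|h\|=O_p(1)$. For $k=1,2$, uniformly in $u\in[0,C]$,*
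$$h'G_u^kh=g_k\,h'h+O_p(u/\sqrt T),\qquad n^{-1}\operatorname{tr}(E_1'G_u^kE_1)=g_k+O_p(u/\sqrt T+1/T).$$
*The first statement also holds with $E_1$ in place of $E_0$.*

**Proof.** Let $\chi(u)=h'G_u^kh-g_kh'h$, so that $\chi(0)=0$. Its first two derivatives have the form $h'Nh-h'h\operatorname{tr}N/T$, where $N$ is orthogonally invariant in law and $\mathbb E\|N\|^2\le C$. Their conditional second moments are therefore $O(\|h\|^4/T)$. The bound $\sup\|\chi'\|\le\|\chi'(0)\|+\int\|\chi''\|$ proves the first statement.

Let $\delta(u)=n^{-1}\operatorname{tr}(E_1'G_uE_1)-g_1$. The trace equals $\Phi_w(u,0)$, and $g_1=1-u\Phi_u(u,0)/T$. Lemma 2(b) gives $\sup|\delta|=O_p(1/T)$. As $\sup|\delta''|=O_p(1)$, Taylor's formula gives $\sup|\delta'|=O_p(T^{-1/2})$. The case $k=2$ follows from $G_u^2=G_u+u\,\partial_uG_u$. □

## 4. Inconsistency for large $n$ and $T$

With a fixed scale, the penalty $\lambda=n/\sqrt T$ corresponds to $\phi$ of order $T^{-3/2}$. Beyond an explicit threshold, the selected $\phi$ does not decrease at any polynomial rate.

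**Theorem 1.** *Under Assumptions 1 and 2, let the scale be fixed and suppose that*
$$c^2+pc>1.$$
*Then every selected value has the following properties.*

*(a) For each $\epsilon>0$, $\hat\phi\ge T^{-\epsilon}$ with high probability. The effective number of parameters per equation, $\operatorname{tr}(I-K^{-1})$, equals $(1-o_p(1))\min(np,T)$.*

*(b) For any matrices $B$ of rank $o(n)$, the quantity $n^{-1}\|\hat B-B_0-B\|_F^2$ is bounded away from zero.*

**Proof.** The lag weights and $\Psi$ change singular values only by bounded factors. Let $\phi=T^{-\gamma}$ with $\gamma\ge0$, and put $\bar\gamma=\min(\gamma,1)$. The $j$th eigenvalue of $Z\Omega Z'+\tilde Y\Psi^{-1}\tilde Y'$ is at least $\kappa\max\{\sigma_j^2(\tilde Y),\phi\,\sigma_j^2([\tilde Y,Z])\}$. Lemma 1(a) gives, uniformly in $\gamma$,
$$\log|K+\tilde Y\Psi^{-1}\tilde Y'|\ge[m_1+(1-\bar\gamma)(m_{p+1}-m_1)]\log T-o_p(T\log T),$$
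$$\log|K|\le(1-\bar\gamma)m_p\log T+O_p(T).$$
At $\phi=1$, the same lemma shows that both are equalities up to $o_p(T\log T)$. By (2),
$$L(\phi)-L(1)\ge\bar\gamma\,\big[(T+2)m_p-(T+n+2)(m_{p+1}-m_1)\big]\log T-o_p(T^2\log T).$$
If $c\ge1$, the bracket divided by $T^2$ tends to one. If $c<1$, then $(p+1)c>1$ and the limit is
$$\min(pc,1)-(1-c^2)=\min(c^2+pc-1,\ c^2)>0.$$
Condition (3) thus forces $\hat\phi\ge T^{-\epsilon}$. By Lemma 1(a), $m_p-o_p(T)$ eigenvalues of $H=I-K^{-1}$ then tend to one. Since $H$ has rank at most $m_p$, this proves (a).

For (b), note that $(m_1+m_p)/T$ has a limit above one. Consider the span of the first $m_1-\epsilon T$ left singular vectors of $\tilde Y$, and the span of the eigenvectors of $H$ with eigenvalue at least $1/2$. For small $\epsilon$, their intersection has dimension at least $2\epsilon T$ with high probability. Since $H\tilde Y=Z(\hat B-B_0)$,
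$$\tfrac12\sigma_{m_1-\epsilon T}(\tilde Y)\le\sigma_{2\epsilon T}(H\tilde Y)\le\sigma_{\epsilon T}(Z)\,\sigma_{\epsilon T}(\hat B-B_0).$$
By Lemma 1(b), $\sigma_{\epsilon T}(\hat B-B_0)$ is bounded away from zero. Subtracting a matrix of rank $o(n)$ leaves $\epsilon T-o(n)$ singular values at least as large. □

Suppose that $B_0=0$, that the data are stationary, and that every series is predictable only through $r$ common factors, as in the forecasting equation of De Mol et al. (2024). The population coefficient matrix $B$ then has rank at most $r$. The excess mean squared error per series is $n^{-1}\operatorname{tr}[(\hat B-B)'\Sigma_{ZZ}(\hat B-B)]$, where $\Sigma_{ZZ}$ is the covariance of the regressors. If the eigenvalues of $\Sigma_{ZZ}$ are bounded below, Theorem 1 shows that the forecasts are inconsistent, whatever the strength of the factors.

## 5. Inconsistency under a factor model

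We now show that for one lag the threshold is sharp, and that the forecasts are inconsistent below it as well.

**Assumption 3.** We have $p=1$, $B_0=0$ and
$$X_t=\Lambda F_t+\xi_t,\qquad F_t=AF_{t-1}+\eta_t.$$
The factors form a stationary Gaussian VAR of fixed dimension $r$, with $\mathbb EF_tF_t'=I$ and $0<\|A\|<1$. The $\xi_t$ are independent $N(0,I)$ vectors, independent of the factors. Finally, $\Lambda'\Lambda=nM$ for a fixed positive definite matrix $M$.

The optimal forecast $\Lambda AF_t$ has mean squared error $s^2=1+\operatorname{tr}M(I-AA')$ per series. On an independent copy of the process, the forecast $\hat B'X_t$ has mean squared error $s^2+R$, where
$$R=n^{-1}\|\Lambda'\hat B-A'\Lambda'\|_F^2+n^{-1}\|\hat B\|_F^2. \tag{10}$$
Consistency means that $R\to0$ in probability. From now on we write $X=F\Lambda'+\xi$ for the regressor matrix $Z$.

When $\Psi=\psi I$, rotating the cross-section changes neither $L$ nor $R$. We may then take $\Lambda'=(\sqrt n\,M^{1/2},0)$, so that
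$$X/\sqrt T=[\sqrt n\,h_0,\ E_0],\qquad Y/\sqrt T=[\sqrt n\,h_1,\ E_1]. \tag{11}$$
Here $E_0$ and $E_1$ are as in Section 3 with $n-r$ columns, a change absorbed by the error terms of Lemmas 2(b) and 3. They are independent of $h=[h_0,h_1]$. Up to $O_p(T^{-1/2})$,
$$h_0'h_0=h_1'h_1=M,\qquad h_0'h_1=M^{1/2}A'M^{1/2}. \tag{12}$$

Define $\rho_k=\operatorname{tr}(Y'K^{-k}Y)/(nT)$ and
$$V(\lambda)=-\alpha'(\lambda)=\frac{\alpha(\lambda)^2}{c-\alpha(\lambda)^2},\qquad\beta(\tau)=\|(I+\tau M)^{-1}A'M^{1/2}\|_F^2.$$
The function $V$ is the variance of isotropic ridge regression with independent observations (Dobriban and Wager, 2018; Hastie et al., 2022).

**Proposition 1.** *Under Assumptions 1 and 3, let $\Psi=\psi I$ and $u=1/\lambda$, and fix $\lambda_0>0$. There is a variable $s_T^2\to s^2$ in probability such that, uniformly in $\lambda\ge\lambda_0$,*
$$\rho_k=s_T^2g_k+\Theta_p\big((1+nu)^{-k}\big)+O_p(u/\sqrt T+1/T),\qquad k=1,2, \tag{13}$$
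$$\sqrt R=(1+o_p(1))\sqrt{s^2V(\lambda)+\beta(n/\lambda)}+O_p(T^{-1/2}). \tag{14}$$
*If $c\ne1$, then $\sqrt R$ is Lipschitz in $\lambda\in(0,\infty)$ with an $O_p(1)$ constant.*

**Proof.** Write $h_1=h_0\Gamma+e$ with $h_0'e=0$, and put $s_T^2=1+\operatorname{tr}e'e$. By (12), $s_T^2\to s^2$ and $\Gamma=M^{-1/2}A'M^{1/2}+O_p(T^{-1/2})$.

Let $P=h_0'G_uh_0$, whose eigenvalues are $\Theta_p(1)$, and let $N=nu(I+nuP)^{-1}$, which is $O_p(1)$. The Woodbury identity gives
$$K^{-1}=G_u-G_uh_0Nh_0'G_u,\qquad K^{-1}h_0=G_uh_0(I+nuP)^{-1}.$$
By Lemma 3, $h_0'G_u^ke=O_p(u/\sqrt T)$, so $K^{-1}e=G_ue+O_p(u/\sqrt T)$. Up to the same error, $e'K^{-k}e=g_ke'e$ and $e'K^{-k}h_0=0$. The eigenvalues of $h_0'K^{-k}h_0$ are $\Theta_p((1+nu)^{-k})$, and $\Gamma$ has a nonzero limit. Finally, $K^{-k}-G_u^k$ has bounded rank and norm. Substitution in
$$\rho_k=\operatorname{tr}(h_1'K^{-k}h_1)+n^{-1}\operatorname{tr}(E_1'K^{-k}E_1)$$
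and the second part of Lemma 3 prove (13).

By (1), the second term of (10) equals $u(\rho_1-\rho_2)$. By (G1) and (G2), $u(g_1-g_2)=(1+o_p(1))V(\lambda)$ uniformly, and $V(\lambda)$ is of order $u^2$. That term is therefore $(1+o_p(1))s^2V(\lambda)+O_p(1/T)$.

For the first term, $\Lambda'\hat B=M^{1/2}Nh_0'G_u[\sqrt n\,h_1,E_1]$. Since $NP=I-(I+nuP)^{-1}$,
$$n^{-1/2}(\Lambda'\hat B-A'\Lambda')=-\big[M^{1/2}(I+nuP)^{-1}M^{-1/2}A'M^{1/2},\ 0\big]+O_p(T^{-1/2}).$$
Replacing $P$ by $M$ costs $nu(1+nu)^{-2}O_p(u+T^{-1/2})=O_p(T^{-1/2})$. This proves (14).

For the last claim, put $S_{XX}=X'X/T$. Its nonzero eigenvalues are bounded below with high probability, by (G1). For $c>1$ this follows from $XX'/T\succeq E_0E_0'$. For $c<1$ it follows from $X'X\succeq\xi'\Pi\xi$, where $\Pi$ projects off the columns of $F$. Moreover, $\Lambda'=(F'F)^{-1}F'(X-\xi)$ implies $\Lambda\Lambda'+I\preceq O_p(1)(S_{XX}+I)$. Now
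$$\hat B_\lambda-\hat B_{\lambda'}=(\lambda'-\lambda)(S_{XX}+\lambda I)^{-1}(S_{XX}+\lambda'I)^{-1}X'Y/T,$$
and $\|Y\|_F^2=O_p(nT)$. The triangle inequality in (10) gives the Lipschitz bound. □

The term $\|\hat B\|_F$ decreases in $\lambda$. Together with (14), this shows that a penalty, even a random one, is consistent if and only if $\lambda\to\infty$ and $\lambda/n\to0$ in probability.

To study the marginal likelihood, put $w_j=T/\psi_j$ and $u_j=\phi w_j$. We may write $u=\bar u\,\omega$ and $w=\bar w\,\omega$, with scalars $\bar u,\bar w$ and $\omega\in[1,\bar C]^n$. Let $\hat\Phi(u,w)=\log|I+XW_0X'/T+YW_1Y'/T|$. Up to a constant,
$$L=(T+n+2)\hat\Phi(u,w)-(T+2)\hat\Phi(u,0)-T\sum_j\log w_j. \tag{15}$$

Let $\hat a$ and $\hat b$ be the derivatives of $\hat\Phi/T$ in $\log\bar u$ and $\log\bar w$. Then $\hat g=1-\hat a-\hat b$ is the normalized trace of the inverse of the matrix in $\hat\Phi$, so it decreases in both variables. Also $T\hat a=\sum\mu/(1+\mu)$, summed over the eigenvalues of $W_0^{1/2}X'(I+YW_1Y'/T)^{-1}XW_0^{1/2}/T$. Hence $\hat a$ is at most $\min(c_T,1)$, increases in $\bar u$ and decreases in $\bar w$. The symmetric statements hold for $\hat b$.

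**Lemma 4.** *Under Assumptions 1 and 3, let $\Phi$ be formed from the $n$ idiosyncratic series. Uniformly in $\omega$ and in bounded $\bar u,\bar w$,*
$$\hat\Phi=\Phi+r\log(1+n\bar u)+r\log(1+n\bar w)+O_p(1),\qquad(\hat a,\hat b,\hat g)=(a,b,g)+o_p(1).$$
*Moreover, for bounded $\bar u$, we have $b=\min(c_T,1)+O(\bar w^{-1/2})$ as $\bar w\to\infty$.*

**Proof.** The matrix $[XW_0^{1/2},YW_1^{1/2}]/\sqrt T$ is a noise matrix of norm $O_p(1)$ plus a matrix of rank at most $2r$. Because $\|A\|<1$, the latter has $r$ singular values of order $\sqrt{n\bar u}$ and $r$ of order $\sqrt{n\bar w}$. Weyl's inequality for the first $2r$ singular values, and interlacing for the others, give the expansion.

By Lemma 2(a), it follows that $\hat\Phi/T-f=o_p(1)$ uniformly. Both functions have bounded second derivatives in $\log\bar u$ and $\log\bar w$, so their first derivatives also differ by $o_p(1)$.

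For the last claim, $b\le\min(c_T,1)$ by (8). If $g\le\bar w^{-1/2}$, then $1-b=g+a\le C\bar w^{-1/2}$. Otherwise $b\ge c_T(1-\bar w^{-1/2})$. □

Let $c^*=(\sqrt5-1)/2$, the positive root of $c^2+c=1$.

**Theorem 2.** *Under Assumptions 1 and 3, let the scale be fixed at $\Psi=\psi I$. Every selected penalty converges in probability to*
$$\lambda^*=\begin{cases}\dfrac{1-c-c^2}{2c}\left(1+\sqrt{1-\dfrac{4c^2}{1+c}}\right),&c<c^*,\\[2ex]0,&c\ge c^*.\end{cases}$$
*Moreover, $R/s^2\to V(\lambda^*)>0$ in probability. For $c\ge c^*$, this limit is $c/(1-c)$ if $c<1$, infinite if $c=1$, and $1/(c-1)$ if $c>1$.*

**Proof.** Here $u=1/\lambda$ and $w=T/\psi\to\infty$. By (15),
$$\frac{\partial L}{\partial\log u}=T\big[(T+n+2)\hat a(u,w)-(T+2)\hat a(u,0)\big]. \tag{16}$$
For scalar weights, (8) gives $a=u(c_T-a)(1-a-b)$. Thus $\hat a(u,0)\to\alpha(1/u)$. For fixed $w_0\le w$, monotonicity gives
$$\hat a(u,w_0)\ge\hat a(u,w)\ge1-\hat g(u,w_0)-\min(c_T,1)=\hat a(u,w_0)+\hat b(u,w_0)-\min(c_T,1).$$
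Let $T\to\infty$ and then $w_0\to\infty$. By Lemma 4, $\hat a(u,w)\to x(u)$, where $x=0$ if $c\ge1$. If $c<1$, then $x$ is the root in $(0,\min(c,1-c))$ of
$$x=u(c-x)(1-c-x). \tag{17}$$

Since $\hat a\le u\|X\|_F^2/T^2$, dominated convergence applies to (16). Hence $T^{-2}[L(u)-L(0)]$ converges, uniformly on bounded sets, to a function whose derivative has the sign of $(1+c)x-\alpha$.

This sign is negative if $c\ge1$. If $c<1$, put $q(z)=(c-z)(1-z)/z$. This function decreases on $(0,c]$, is nonpositive on $[c,1]$, and satisfies $q(\alpha)=1/u$. As $(1+c)x<1$, the sign we need is that of
$$\frac1u-q((1+c)x)=\frac{c\,[(1+c)x(1-x)-c^2]}{(1+c)x},$$
where we used (17). As $u$ increases, $x(1-x)$ increases from $0$ to $c(1-c)$. The sign therefore changes if and only if $1-c^2>c$, that is, $c<c^*$.

For $c\ge c^*$, the limit is strictly decreasing, so (3) forces $\hat u\to\infty$.

For $c<c^*$, the limit has a unique minimum, at $x(1-x)=c^2/(1+c)$. There (17) gives $1/u=(1-x)(1-c-c^2)/c=\lambda^*$. To exclude large values of $u$, choose $U$ with $(1+c)x(U)>c$, which is possible because $c<c^*$. For all $u\ge U$, (16) is at least $T^2[(1+c)x(U)-c-o_p(1)]$. Hence $\hat\lambda\to\lambda^*$.

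When $\lambda^*>0$, the limit of $R$ follows from (14). When $\lambda^*=0$ and $c\ne1$, apply (14) at $\lambda_0$, use the Lipschitz bound, and let $\lambda_0\to0$. When $c=1$, monotonicity of $\|\hat B\|_F$ gives $R\ge s^2V(\lambda_0)-o_p(1)$ for every $\lambda_0$, and $V(\lambda_0)\to\infty$ as $\lambda_0\to0$. □

At $c=1/2$, the mean squared error exceeds the optimum by about 25 percent. At $c=c^*$, it is about 2.6 times the optimum.

One might expect that treating $\Psi$ as a hyperparameter, as Giannone et al. (2015) do, would restore consistency. Instead it moves the penalty to the other end of the spectral gap.

**Theorem 3.** *Under Assumptions 1 and 3, let the scale be estimated and $c\ne1$.*

*(a) For every selected value, the penalties $\hat\lambda_j=\hat\psi_j/(\hat\phi T)$ satisfy $\max_j n/\hat\lambda_j=O_p(1)$, and $R$ is bounded away from zero.*

*(b) With a common scale, $R=\beta(n/\hat\lambda)+o_p(1)$, and $n/\hat\lambda$ approaches in probability the set of minimizers of*
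$$J(\tau)=(1+c)\log\Big|I+\frac{\tau}{1+c}M(I-A'A)\Big|-\log|I+\tau M|.$$
*This set is a compact subset of $(0,\infty)$. For one factor,*
$$\frac n{\hat\lambda}\to\frac{(1+c)A^2}{cM(1-A^2)},\qquad R\to MA^2\Big(\frac{c(1-A^2)}{c+A^2}\Big)^2.$$

**Proof.** Let $\theta^0$ have $u_j=0$ and $w_j=1+1/c_T$ for all $j$. The corresponding solution of (8) is $g^0=1/(1+c_T)$. Raising $\phi$ from $0$ to $T^{-3}$ changes $L$ by $o_p(1)$, so (3) gives
$$L(\hat\theta)\le L(\theta^0)+o_p(T). \tag{18}$$
All estimates below are uniform in $\omega$.

*Step 1: bounded parameters.* Put $\ell(\theta)=(1+c_T)f(u,w)-f(u,0)-T^{-1}\sum_j\log w_j$. On a box $\bar u\le C$, $1/C\le\bar w\le C$, Lemmas 2(a) and 4 give
$$\frac{L(\theta)-L(\theta^0)}T=T[\ell(\theta)-\ell(\theta^0)]+c_Tr\log(1+n\bar u)+O_p(1+\|\theta-\theta^0\|). \tag{19}$$

Let $g$ solve (8) at $\theta$. Bound $f(u,0)$ from above by inserting the trial value $(1+c_T)g$ in (7); this bound is exact at $\theta^0$. We obtain
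$$T[\ell(\theta)-\ell(\theta^0)]\ge\sum_j\big[\chi_0(u_jg)+\chi_1(w_jg)-\chi_1(1/c_T)\big], \tag{20}$$
where
$$\chi_0(x)=(1+c_T)\log(1+x)-\log(1+(1+c_T)x),\qquad\chi_1(x)=(1+c_T)\log(1+x)-\log x.$$
Their derivatives are
$$\chi_0'(x)=\frac{c_T(1+c_T)x}{(1+x)(1+(1+c_T)x)},\qquad\chi_1'(x)=\frac{c_Tx-1}{x(1+x)}.$$
On the box, the right side of (20) is therefore at least $\kappa\|g\theta-g^0\theta^0\|^2$. Equation (8) gives $|g-g^0|\le CT^{-1/2}\|g\theta-g^0\theta^0\|$, so it is also at least $\kappa\|\theta-\theta^0\|^2$. Substituting in (19),
$$\frac{L(\theta)-L(\theta^0)}T\ge\kappa\|\theta-\theta^0\|^2+c_Tr\log(1+n\bar u)-O_p(1). \tag{21}$$

*Step 2: the selected value lies in a box.* The function $L$ is convex in $\log\bar w$, with derivative $T[(T+n+2)\hat b-n]$. Fix $U\ge1$ and suppose first that $\bar u\le U$. Then $b$ tends to $0$ as $\bar w\to0$, and to $\min(c_T,1)>c_T/(1+c_T)$ as $\bar w\to\infty$. By Lemma 4 and convexity, outside a fixed interval $L$ grows at rate at least $\kappa T^2$ in $|\log\bar w|$. With (18) and (21), this confines $\bar w$ to a compact subset of $(0,\infty)$.

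It remains to exclude $\bar u>U$. Let $L^*(\bar u)=\min_{\bar w}L$. The minimizer solves $\hat b=n/(T+n+2)$ and so increases with $\bar u$. The corresponding value $\hat g^*(\bar u)$ therefore decreases. By the envelope theorem,
$$\frac{dL^*}{d\log\bar u}=T\big[(T+2)\hat g(u,0)-(T+n+2)\hat g^*(\bar u)\big]. \tag{22}$$
At $\bar u=U$ the minimizer lies in a box. There,
$$a+g=\frac1{1+c}+o_p(1),\qquad\frac{c_TUg}{1+Ug}\le a\le c_T\bar CUg. \tag{23}$$
Thus $Ug\ge\kappa$ with high probability. By (19) and (20), $L^*(U)-L(\theta^0)\ge(\kappa-o_p(1))T^2$, with $\kappa$ independent of $U$.

If $c<1$, then $\hat g(u,0)\ge1-c_T$. Separating the cases $g\le U^{-1/2}$ and $g>U^{-1/2}$ in (23) gives
$$(1+c)\hat g^*(U)\le\max(0,1-c-c^2)+CU^{-1/2}+o_p(1).$$
For large $U$, (22) is therefore positive on $[U,\infty)$.

If $c>1$, the eigenvalues of $XX'/T$ are bounded below, so $\hat g^*(\bar u)\le C/\bar u$. Then (22) gives $L^*(\bar u)\ge L^*(U)-CT^2/U$ for $\bar u\ge U$.

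In both cases, for large $U$, (18) excludes $\bar u>U$ with high probability. Now (18) and (21) show that, at the selected value,
$$n\bar u=O_p(1),\qquad\|\hat\theta-\theta^0\|=O_p(1). \tag{24}$$
Since $\hat\lambda_j=1/\hat u_j$, this is the first claim in (a).

*Step 3: the risk.* By (1), $\Lambda'\hat B=\Lambda'W_0(\Lambda F'+\xi')K^{-1}Y/T$. By (24), the matrix $\Lambda'W_0\Lambda$ and the term involving $\xi'$ are both $O_p(1)$. Using $K^{-1}Y=Y-X\hat B$,
$$\frac{F'K^{-1}Y}T=\frac{F'F}T(A'\Lambda'-\Lambda'\hat B)-\frac{F'\xi}T\hat B+\frac{F'(Y-FA'\Lambda')}T=O_p(\sqrt{nR}+1).$$
Hence
$$\sqrt n\,\|A'M^{1/2}\|_F\le\|\Lambda'\hat B\|_F+\sqrt{nR}=O_p(\sqrt{nR}+1).$$
As $A\ne0$, this proves (a).

*Step 4: common scale.* By (24), the scalar $\hat w$ tends to $1+1/c$. In the coordinates (11), with $\Phi$ now formed from $n-r$ columns,
$$\hat\Phi(u,w)=\Phi(u,w)+\log|I+\operatorname{diag}(nuI_r,nwI_r)\,h'Gh|.$$
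Put $u=\tau/n$ with $\tau$ bounded. Lemma 2(b) gives $\Phi(u,\hat w)-\Phi(0,\hat w)\to\tau/(1+c)$ and $\Phi(u,0)\to\tau$. These contributions cancel in $L/T$.

By Lemma 3, $h'Gh=h'h/(1+c)+o_p(1)$ at $(u,\hat w)$. At $(u,0)$ we have $h'Gh=h'h+o_p(1)$. By (12), the Schur complement of $h_1'h_1$ in $h'h$ tends to $M^{1/2}(I-A'A)M^{1/2}$. Since $n\hat w\to\infty$,
$$T^{-1}[L(\tau/n,\hat w)-L(0,\hat w)]\to J(\tau),$$
uniformly on bounded sets. We have $J'(0)=-\operatorname{tr}(MA'A)<0$, and $J(\tau)\sim cr\log\tau$ as $\tau\to\infty$. Part (b) now follows from (3), (24) and (14). For $r=1$, the equation $J'=0$ has the stated unique root. □

For example, with one factor, $A=1/2$ and $c=1/2$, the forecast under a common scale converges to one half of the optimal forecast.

## 6. Comparison with Principal Component Regression

Under Assumptions 1 and 3, the squared distance between the PC forecast of a series and its optimal forecast is $O_p(1/T)$. By (14), ridge attains $R=O_p(1/T)$ if and only if $\lambda=\Theta_p(n/\sqrt T)$. The order proposed by De Mol et al. (2024) is thus necessary as well as sufficient in this model.

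We compare two criteria that do not weight the equations by an estimated covariance matrix:
$$\mathcal C_1(\lambda)=\log\rho_1+\frac1T\log|K|,\qquad\mathcal C_2(\lambda)=\log\rho_2-2\log\frac{\operatorname{tr}K^{-1}}T.$$
Minimizing $\mathcal C_1$ maximizes the marginal likelihood when $\Sigma=\sigma^2I$ and $\sigma^2$ has prior density proportional to $1/\sigma^2$. Since $\rho_2$ is the mean squared residual, $\mathcal C_2$ is generalized cross-validation (Golub et al., 1979), pooled over the equations.

**Theorem 4.** *Under Assumptions 1 and 3, fix any $\lambda_0>0$ and let $\hat\lambda^{(k)}$ minimize $\mathcal C_k$ over $[\lambda_0,\infty]$. Then*
$$\hat\lambda^{(1)}=\Theta_p(T^{1/3}),\qquad R(\hat\lambda^{(1)})=\Theta_p(T^{-2/3}),$$
$$\hat\lambda^{(2)}=\Theta_p(n/\sqrt T),\qquad R(\hat\lambda^{(2)})=O_p(T^{-1}).$$

**Proof.** By (G1) and (G2), the eigenvalues of $G_u$ are bounded away from zero and have empirical variance $\Theta_p(u^2)$, uniformly in $u\le1/\lambda_0$. The gaps in Jensen's inequality,
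$$\log g_1-T^{-1}\log|G_u|\qquad\text{and}\qquad\log(g_2/g_1^2),$$
are therefore both $\Theta_p(u^2)$. Also $\log|K|=-\log|G_u|+O_p(\log T)$ and $\operatorname{tr}K^{-1}=Tg_1+O(1)$.

Insert (13), and absorb the term $O_p(u/\sqrt T)$ into those of order $u^2$ and $1/T$. This gives
$$\mathcal C_k=\log s_T^2+\Theta_p(u^2)+\Theta_p\big((1+nu)^{-k}\big)+O_p(\epsilon_k),$$
with $\epsilon_1=(\log T)/T$ and $\epsilon_2=1/T$. Comparison with $u=T^{-k/(k+2)}$ shows that the minimizer satisfies
$$\hat u^2+(1+n\hat u)^{-k}=O_p(T^{-2k/(k+2)}).$$
The two terms bound $\hat u$ from above and below, so $\hat u=\Theta_p(T^{-k/(k+2)})$. The risks follow from (14). □

In this model, $\mathcal C_2$ provides the kind of rule that De Mol et al. (2024) asked for: it attains the PC rate without using the number of factors. The slower rate of $\mathcal C_1$ resembles the undersmoothing by marginal likelihood that Wahba (1985) found for splines.

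## 7. Conclusions

When $n$ and $T$ are of the same order, the equivalence between ridge and PC regression does not extend to the conjugate Bayesian VAR tuned by marginal likelihood. With a fixed scale, the procedure selects asymptotically no shrinkage once $c^2+pc>1$. Under an exact factor model it shrinks too little for every $c$, and it shrinks too much when the scale is estimated. The same ridge estimator attains the PC rate when tuned by generalized cross-validation.

Theorem 1 holds for general processes and any fixed lag length. Theorems 2–4 are proved for the Gaussian exact factor model with one lag, and Theorem 3 leaves out $c=1$. We have not treated intercepts, sum-of-coefficients priors, non-conjugate priors or estimation of the inverse-Wishart degrees of freedom. The results are asymptotic, and the size of these effects in particular data sets remains an empirical question.
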